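# The Price of a Shared Action Space between Markov Decision Processes: A Sharp Comparison of Lax and Generalized Bisimulation Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized bisimulation metric (GBSM) compares states of two Markov decision processes (MDPs) by playing the same action in both. Its lax version allows different action spaces and matches the actions afresh for every pair of states. We ask whether one shared action space, translated into native actions once at each state, can replace all of these matchings. We prove that it can, up to a Hölder loss, and we determine that loss. Every finite family of MDPs with at most $k$ actions has a shared action space whose GBSM is at most a constant times a power of the lax GBSM, independently of the numbers of states and MDPs. For discount factors $\gamma\ge 1/2$, the optimal exponent is $\Theta\big((1-\gamma)/\ln\ln 2k\big)$. For every fixed $\gamma$, it equals $(1+o(1))\ln(1/\gamma)/\ln\ln k$ as $k\to\infty$. A linear bound fails even for one pair of states in two MDPs with two actions. If the translation is deterministic, or the shared space has bounded size, no uniform bound tends to zero with the lax distance.

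## 1 Introduction

Bisimulation metrics measure how differently two states of an MDP behave, and they bound the difference between optimal values [1]. Tao, Xu and You [2] studied the generalized bisimulation metric (GBSM) between states of different MDPs and used its triangle inequality to analyze transfer, aggregation and estimation. GBSM needs a common action space. For MDPs without one, they adapted the lax metric of Taylor, Precup and Panangaden [3], which compares two sets of actions in the Hausdorff distance. Their extended article [4] takes this lax GBSM as its main definition.

The lax metric, however, does not supply a common meaning for actions. It uses a separate matching for each pair of states, and the matchings need not be consistent with one another. Accordingly, the lax transfer bounds of [2, 4] involve an action mapping fitted to the states being compared. A learner facing many tasks would prefer one set of latent actions, which each state translates into its own. Ravindran and Barto [5] introduced state-dependent action maps for MDP homomorphisms, which correspond to lax distance zero [3]. Van der Pol et al. [6] learned such maps, and Rezaei-Shoshtari et al. [7] trained them with a lax bisimulation loss. At positive distances, the known comparison is that the lax GBSM is at most the GBSM [2]. To our knowledge, no converse has been studied. We therefore ask:

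*Q1. Can the actions of a family of MDPs be relabelled once, so that all states close in the lax GBSM become close in the GBSM?*

*Q2. How much does the best relabelling lose?*

For Q1, we construct a randomized relabelling under which the GBSM is bounded by a power of the lax GBSM. For Q2, we determine the best exponent up to absolute constants for all $k$ and $\gamma$, and find its leading constant as $k\to\infty$. The loss comes from small inconsistencies between matchings, which the dynamics can compound over time.

Our construction is related to Lipschitz selection from convex and finite sets [8, 9] and to weights that are insensitive to near-duplicates [10]. We need a selection that passes through a prescribed point and has a nearly logarithmic constant, and we prove this directly. It combines entropy-constrained quantization [11] with the power $1+1/\ln k$ familiar from mirror descent. The limiting examples borrow from Kelly's analysis of repeated bets [12], Willett's result that graphs of large girth fail property A [13], and tensorization arguments for parallel repetition.

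## 2 Background

We first fix notation and recall the two metrics.

**Markov Decision Processes.** A *family* is a finite list of finite MDPs $\mathcal M_i=\langle\mathcal S_i,\mathcal A_i,\mathbb P_i,R_i,\gamma\rangle$ with rewards in $[0,1]$ and a common $\gamma\in(0,1)$. Let $\mathcal S$ be the disjoint union of their state spaces, $\mathcal X$ the set of all state-action pairs, and $X_s\subseteq\mathcal X$ the pairs at state $s$. For $x\in\mathcal X$, write $R(x)$ for its reward and $\mathbb P_x$ for its next-state distribution. Optimal values are denoted by $V^*$ and $Q^*$. Throughout,
$$h=\ln(1/\gamma).$$
In our examples, a state with too few actions is padded by repeating one.

**Distances.** Let $\Delta(K)$ be the set of distributions on $K$, and let TV denote total variation distance. The Wasserstein cost $W_1(P,P';d)$ is the least expectation of $d$ over couplings of $P$ and $P'$. It is jointly convex in $(P,P')$. The Hausdorff distance is
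$$H(K,K';\rho)=\max\Big\{\max_{x\in K}\min_{x'\in K'}\rho(x,x'),\ \max_{x'\in K'}\min_{x\in K}\rho(x,x')\Big\}.$$

**GBSM and Lax GBSM.** For a cost $d$ on $\mathcal S\times\mathcal S$, put
$$\delta(d)(x,x')=|R(x)-R(x')|+\gamma W_1(\mathbb P_x,\mathbb P_{x'};d).$$
The GBSM, defined when the action spaces coincide, and the lax GBSM are the solutions of
$$d(s,s')=\max_a\delta(d)\big((s,a),(s',a)\big),\qquad d_{\rm lax}(s,s')=H\big(X_s,X_{s'};\delta(d_{\rm lax})\big).$$
Both right-hand sides are monotone $\gamma$-contractions. Both solutions are pseudometrics on $\mathcal S$ that dominate $|V^*(s)-V^*(s')|$ [1–3]. In particular, $\delta(d_{\rm lax})$ is a pseudometric on $\mathcal X$.

## 3 Shared Action Spaces

This section defines the relabellings, states the main theorem, and proves its positive half.

**Definition 3.1 (Decoder).** A *decoder* for a family consists of a finite set $\mathcal Z$ of latent actions and distributions $g(\cdot|s,z)\in\Delta(X_s)$. We require that no action is lost: for every $s$ and $x\in X_s$, some $z$ has $g(x|s,z)=1$. The decoded MDPs have the common action space $\mathcal Z$, with
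$$R^g(s,z)=\sum_x g(x|s,z)R(x),\qquad \mathbb P^g_{s,z}=\sum_x g(x|s,z)\mathbb P_x.$$
Their GBSM is denoted by $d_g$.

Decoding keeps every original action and adds only mixtures, so it preserves $V^*$. State-dependent permutations of actions are a special case. We often use the following observation: if all actions at $s$ pay $r$ and all actions at $s'$ pay $r'$, then $d_g(s,s')\ge|r-r'|$ for every decoder.

**Definition 3.2 (Alignment exponent).** A number $\alpha\in(0,1]$ is *admissible* for $(k,\gamma)$ if there is $A<\infty$ such that every family with discount $\gamma$ and all $|\mathcal A_i|\le k$ has a decoder satisfying
$$d_g(s,s')\le A\,d_{\rm lax}(s,s')^\alpha\qquad\text{for all }s,s'\in\mathcal S.$$
Let $\alpha^*(k,\gamma)$ be the supremum of the admissible numbers.

**Theorem 3.3 (Price of a shared action space).** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge2$ and $\gamma\in(0,1)$,*
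$$\frac{c_1h}{h+\ln\ln 2k}\le\alpha^*(k,\gamma)\le\frac{c_2h}{h+\ln\ln 2k},\qquad \alpha^*(k,\gamma)<1.$$
*Moreover, for every fixed $\gamma$,*
$$\lim_{k\to\infty}\alpha^*(k,\gamma)\ln\ln k=\ln(1/\gamma).$$

The proof is completed in Section 4.3. To build a decoder, we must choose a distribution on each action set so that nearby sets receive nearby distributions. The uniform distribution fails, because near-duplicates change it while barely changing the set. The next lemma gives a suitable choice. For a sufficiently large absolute constant $C_0$, let
$$L_k=C_0\,(\ln 2k)(2+\ln\ln 2k).$$

**Lemma 3.4 (Anchored selection).** *Let $(X,\rho)$ be a finite pseudometric space, $z\in X$ and $k\ge2$. To every nonempty $K\subseteq X$ with $|K|\le k$ one can assign $\mu_K\in\Delta(K)$ so that $\mu_K(z)=1$ whenever $z\in K$, and*
$$W_1(\mu_K,\mu_{K'};\rho^\alpha)\le\big(L_k\,H(K,K';\rho)\big)^\alpha\qquad\text{for all }K,K'\text{ and }0<\alpha\le\tfrac1{10}.$$

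*Proof Sketch.* We minimize over $\Delta(K)$ a convex potential that penalizes concentration at every scale, together with distance from $z$. The minimum value is stable under changes of $K$. Strong convexity after quantization then makes the minimizer stable at each scale, and summing over scales gives the bound. The full argument is in Appendix A. ∎

**Theorem 3.5 (Hölder bound).** *Every family with at most $k$ actions has a decoder such that*
$$d_g\le\frac{L_k^\alpha}{1-L_k^\alpha\gamma^{1-\alpha}}\;d_{\rm lax}^{\,\alpha}\qquad\text{whenever }0<\alpha\le\tfrac1{10}\text{ and }\alpha<\frac{h}{h+\ln L_k}.$$

*Proof.* Take $\mathcal Z=\mathcal X$ and $\rho=\delta(d_{\rm lax})$. Let $g(\cdot|s,z)$ be the distribution that Lemma 3.4, with anchor $z$, assigns to $X_s$. The anchoring property makes $g$ a decoder.

The condition on $\alpha$ gives $L_k^\alpha\gamma^{1-\alpha}<1$. Let $A$ be the displayed coefficient and $\bar d=A\,d_{\rm lax}^\alpha$. For any $x,x'$ we have $|R(x)-R(x')|\le\min\{1,\rho(x,x')\}\le\rho(x,x')^\alpha$. Jensen's inequality gives
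$$W_1(\mathbb P_x,\mathbb P_{x'};\bar d)\le A\,W_1(\mathbb P_x,\mathbb P_{x'};d_{\rm lax})^\alpha\le A\big(\rho(x,x')/\gamma\big)^\alpha.$$
Hence $\delta(\bar d)\le(1+A\gamma^{1-\alpha})\rho^\alpha$. Average this inequality over a coupling of $g(\cdot|s,z)$ and $g(\cdot|s',z)$ that is optimal for $\rho^\alpha$. By joint convexity and Lemma 3.4,
$$|R^g(s,z)-R^g(s',z)|+\gamma W_1(\mathbb P^g_{s,z},\mathbb P^g_{s',z};\bar d)\le(1+A\gamma^{1-\alpha})L_k^\alpha\,d_{\rm lax}(s,s')^\alpha=\bar d(s,s').$$
This holds for every $z$, so the GBSM operator does not increase $\bar d$. Iterating that operator yields $d_g\le\bar d$. ∎

For example, if $\gamma\ge1/2$ and $\alpha=h/(2h+2\ln L_k)$, then $L_k^\alpha\gamma^{1-\alpha}=\sqrt\gamma$ and $d_g\le 3\,d_{\rm lax}^\alpha/(1-\gamma)$.

The same decoder transfers policies between all members of the family. Here the exponent does not deteriorate with the horizon.

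**Corollary 3.6 (Policy transfer without pairwise action mappings).** *Use the decoder of Theorem 3.5. Let $\pi$ be a policy over $\mathcal Z$ in $\mathcal M_i$ with regret $r=\max_{s\in\mathcal S_i}(V^*(s)-V^\pi(s))$. Let $f:\mathcal S_j\to\mathcal S_i$ be any map, and put $\epsilon=\max_{s'}d_{\rm lax}(f(s'),s')$. The policy $s'\mapsto\pi(\cdot|f(s'))$ has regret in $\mathcal M_j$ at most*
$$\frac{r+\epsilon}{1-\gamma}+\frac{(L_k\epsilon)^{1/10}}{(1-\gamma)^{19/10}}.$$

*Proof.* With $\rho=\delta(d_{\rm lax})$, we have
$$|Q^*(x)-Q^*(x')|\le\min\{\rho(x,x'),(1-\gamma)^{-1}\}\le(1-\gamma)^{-9/10}\rho(x,x')^{1/10}.$$
By Lemma 3.4, the optimal action values of any latent action at $s'$ and $f(s')$ differ by at most $\kappa=(1-\gamma)^{-9/10}(L_k\epsilon)^{1/10}$. The one-step loss $V^*-\mathbb E_\pi Q^*$ is at most $r$ in the source, since $Q^*\ge Q^\pi$. It is therefore at most $r+\epsilon+\kappa$ in the target. Summing these losses with discounting proves the claim. ∎

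## 4 Optimality of the Exponent

We first turn a one-step inconsistency into a limit on the exponent. We then exhibit such inconsistencies for two actions and for many actions.

### 4.1 Amplification over Time

**Definition 4.1 (Test).** Let $0<p<q<1$. A *$(p,q)$-test with $k$ actions* consists of a finite bipartite graph $(U_0\cup U_1,E)$, a finite outcome set $O$, nonempty sets $K_u\subseteq\Delta(O)$ of size at most $k$ for all vertices $u$, and marked elements $u_*\in U_0$ and $\xi_*\in K_{u_*}$. They must satisfy:

- **(T1)** $H(K_u,K_{u'};\mathrm{TV})\le p$ for every edge $uu'$.
- **(T2)** For every choice of $\xi_u\in\operatorname{conv}K_u$ with $\xi_{u_*}=\xi_*$, some edge has $\mathrm{TV}(\xi_u,\xi_{u'})\ge q$.

Thus each edge separately can be matched with error $p$, but one choice for the whole graph has error at least $q$ somewhere. Write $\mathrm{KL}(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$.

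**Theorem 4.2 (Amplification).** *Take a $(p,q)$-test with $k$ actions and an integer $c$ with $k^c\ge(|O|+1)|E|$. For every integer $T\ge1$ and threshold $\tau$, there are two $k$-action MDPs with $O(T^2)$ states, and states $s\in\mathcal S_1$, $s'\in\mathcal S_2$, such that every decoder satisfies*
$$d_{\rm lax}(s,s')\le a\Pr[\mathrm{Bin}(T,p)\ge\tau],\qquad d_g(s,s')\ge a\Pr[\mathrm{Bin}(T,q)\ge\tau].\tag{1}$$
*Here $a=\gamma^{(c+2)T+c+1}/k$, and the implied constant depends only on the test, $k$ and $c$. Consequently,*
$$\alpha^*(k,\gamma)\le\frac{h}{h+\mathrm{KL}(q\|p)/(c+2)}.\tag{2}$$

*Proof Sketch.* Each of $T$ rounds selects an edge and sends the two processes to its endpoints. The state then forgets the edge, so the decoder cannot adapt to it. A counter can advance whenever the two outcomes differ, and a final reward separates the processes if the counter reaches $\tau$. The full argument is in Appendix B. ∎

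### 4.2 Two Actions

**Theorem 4.3 (Failure of linear bounds).** *For all $k\ge2$ and $\gamma\in(0,1)$,*
$$\alpha^*(k,\gamma)\le\frac{h}{h+1/500}.$$
*For all large $T$, there are two MDPs with two actions and $O(T^2)$ states, and a fixed pair of states, at which every decoder has $d_g>e^{T/60}d_{\rm lax}$.*

*Proof.* Let $O=\mathbb Z_8$ and let $\zeta_i$ be uniform on $\{i,i+1,i+2,i+3\}$. On the four-cycle with vertices $0,1,2,3$, set $K_i=\{\zeta_i,\zeta_{i+4}\}$. Mark $u_*=0$ and $\xi_*=\zeta_0$. Since $\mathrm{TV}(\zeta_i,\zeta_{i+1})=1/4$, (T1) holds with $p=1/4$.

For (T2), put $\xi_4=\xi_0$ and write $\xi_i=w_i\zeta_i+(1-w_i)\zeta_{i+4}$ for $0\le i\le4$. Then $w_0=1$ and $w_4=0$. Direct calculation gives
$$t_i:=\mathrm{TV}(\xi_i,\xi_{i+1})=\tfrac34|w_i-w_{i+1}|+\tfrac14|w_i+w_{i+1}-1|.$$
It follows that
$$t_0\ge\tfrac34-\tfrac{w_1}2,\quad t_1\ge w_1-\tfrac{w_2}2-\tfrac14,\quad t_2\ge\tfrac{w_2}2-w_3+\tfrac14,\quad t_3\ge\tfrac14+\tfrac{w_3}2.$$
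Hence $2t_0+t_1+t_2+2t_3\ge2$, and (T2) holds with $q=1/3$.

We may take $c=6$, and $\mathrm{KL}(\frac13\|\frac14)>0.017$. Since $\alpha^*$ is nonincreasing in $k$, (2) gives the first claim. For the second, use (1) with $\tau=q'T$ and $q'$ slightly below $1/3$. The first probability is at most $e^{-0.017T}$ by Chernoff's bound, and the second tends to one. ∎

### 4.3 Many Actions

Erdős and Sachs [14] proved that, for all $D,n\ge3$, some $D$-regular graph has girth at least $n$ and at most $4\sum_{i=1}^{n-2}(D-1)^i$ vertices. Given $\ell\ge3$, take the bipartite double cover of such a graph with $n=2\ell+2$. This is a bipartite $D$-regular graph on a set $U$ of $N\le8D^{2\ell}$ vertices, in which every ball of radius $\ell$ induces a tree.

Let $K_u\subseteq\Delta(U)$ consist of the empirical distributions of the vertices of walks $(u_0,\dots,u_{\ell-1})$ with $u_0=u$. Prepending a neighbor to a walk and deleting its last vertex moves mass at most $1/\ell$. Thus
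$$|K_u|\le D^{\ell-1},\qquad H(K_u,K_{u'};\mathrm{TV})\le1/\ell\quad\text{for adjacent }u,u'.\tag{3}$$

**Lemma 4.4 (Overlap bound).** *For each $\mathbf u\in U^J$ and $1\le j\le J$, let $\xi_j(\mathbf u)\in\operatorname{conv}K_{u_j}$. Draw $\mathbf u$ uniformly, and obtain $\mathbf u'$ by taking $n\in\{1,2\}$ random-walk steps independently in each coordinate. Then*
$$\mathbb E\prod_{j=1}^J\Big(1-\mathrm{TV}\big(\xi_j(\mathbf u),\xi_j(\mathbf u')\big)\Big)\le(2/\sqrt D)^{nJ}.$$

*Proof.* Let $\mathsf P$ be the random-walk matrix, which is symmetric. On a rooted tree with degrees at most $D$, the adjacency matrix is $B+B^\top$, where $B$ copies values from parents to children and $\|B\|\le\sqrt D$. Therefore $\|\mathsf P\phi\|_2\le(2/\sqrt D)\|\phi\|_2$ whenever $\phi$ is supported in a ball of radius $\ell-1$.

For $\mathbf o\in U^J$, put $\phi_{\mathbf o}(\mathbf u)=\prod_j\sqrt{\xi_j(\mathbf u)(o_j)}$. This function is supported in a product of such balls. Operator norms multiply under tensor products, so
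$$\|\mathsf P^{\otimes J}\phi_{\mathbf o}\|_2\le(2/\sqrt D)^J\|\phi_{\mathbf o}\|_2.$$
Since $1-\mathrm{TV}(\xi,\xi')\le\sum_o\sqrt{\xi(o)\xi'(o)}$, the expectation is at most
$$N^{-J}\sum_{\mathbf o}\big\langle\phi_{\mathbf o},(\mathsf P^{\otimes J})^n\phi_{\mathbf o}\big\rangle\le(2/\sqrt D)^{nJ}N^{-J}\sum_{\mathbf o}\|\phi_{\mathbf o}\|_2^2=(2/\sqrt D)^{nJ}.\qquad∎$$

**Corollary 4.5 (Dependence on the number of actions).** *For all $k$ above an absolute constant and all $\gamma$,*
$$\alpha^*(k,\gamma)\le\frac{h}{h+\frac1{12}\ln\ln2k}.$$

*Proof.* Take $D=16$ and $\ell=\lfloor(\log_2k-10)/16\rfloor$. By (3) and Lemma 4.4 with $J=n=1$, the sets $K_u$ form a $(1/\ell,1/2)$-test, with $O=U$ and any marked elements. Since $(N+1)|E|\le16N^2\le2^{16\ell+10}\le k$, we may take $c=1$. For large $k$,
$$\mathrm{KL}\big(\tfrac12\big\|\tfrac1\ell\big)\ge\tfrac12\ln\ell-\ln2\ge\tfrac14\ln\ln2k.$$
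Now apply (2). ∎

This construction spends three time steps on each test. To match the leading constant of Theorem 3.5, we must run a test at every step.

**Theorem 4.6 (Amplification at every step).** *Let $D>24$, $\ell\ge3$, and $J=\lceil2\log_2N\rceil$. If $k\ge JD^{\ell-1}$, then*
$$\alpha^*(k,\gamma)\le\frac{h-\ln(1-24/D)}{h+\ln(\ell/2)}.$$

*Proof Sketch.* We maintain $N$ states that are pairwise close in $d_{\rm lax}$ and pairwise far in $d_g$. They serve as outcomes of tests one time step earlier. Each new state offers a choice of $J$ tests. By Lemma 4.4, we can choose $N$ new states so that the decoder fails some test on every pair. The full argument is in Appendix C. ∎

*Proof of Theorem 3.3.* Theorem 3.5 gives
$$\alpha^*\ge\min\Big\{\frac1{10},\frac h{h+\ln L_k}\Big\}.$$
Here $\ln L_k=O(\ln\ln2k)$ for $k\ge2$, and $\ln L_k=(1+o(1))\ln\ln k$. This proves both lower estimates. Theorem 4.3 gives $\alpha^*<1$ and the uniform upper estimate for bounded $k$. Corollary 4.5 gives that estimate for the remaining $k$.

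Finally, take $D=\lceil\ln k\rceil$ and $\ell=\lfloor\ln k/(2\ln D)\rfloor$. Then $D^\ell\le\sqrt k$, $N\le8k$ and $J=O(\ln k)$, so Theorem 4.6 applies for large $k$. Since $D\to\infty$ and $\ln\ell=(1+o(1))\ln\ln k$, it gives $\limsup_k\alpha^*\ln\ln k\le h$. ∎

## 5 Extensions to Restricted Decoders

Our decoder is randomized, and its number of latent actions grows with the family. Both features are necessary, already for two actions.

**Theorem 5.1 (Deterministic and bounded decoders).** *For every integer $m\ge1$ and every $\epsilon>0$, there is a two-action MDP with the following property. If a decoder is deterministic or has $|\mathcal Z|\le m$, then some pair of states has $d_{\rm lax}\le\epsilon$ and $d_g\ge\gamma/(2m+2)^2$.*

*Proof.* Put $n=2m+2$ and $\eta=\min\{1,(1-\gamma)\epsilon\}/2$. Let $Y=-Y$ be a finite subset of the unit sphere in $\mathbb R^{m+1}$ such that every point of the sphere is at distance less than $\eta$ from $Y$.

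Create absorbing states $o_i^\pm$ for $1\le i\le m+1$, with the distinct rewards $1/n,2/n,\dots,1$. For $\|v\|_2\le1$, define $P_v(o_i^\pm)=(1\pm v_i)/n$. Then $\mathrm{TV}(P_v,P_{v'})=\|v-v'\|_1/n$. For each pair $[v]=\{v,-v\}\subseteq Y$, create a zero-reward state whose two actions have transitions $P_v$ and $P_{-v}$. These states satisfy
$$d_{\rm lax}([v],[v'])\le\|v-v'\|_2/(1-\gamma).$$

At $[v]$, a latent action $z$ has transition $P_{t_z(v)v}$ for an odd function $t_z:Y\to[-1,1]$. There is a set $\mathcal Z'$ of at most $m$ latent actions with $\max_{z\in\mathcal Z'}|t_z(v)|=1$ for every $v$. For a deterministic decoder, take any single latent action. Otherwise take $\mathcal Z$ itself.

The map
$$x\mapsto\Big(\sum_{v\in Y}\max\{0,\eta-\|x-v\|_2\}\,t_z(v)\Big)_{z\in\mathcal Z'}$$
is continuous and odd on the sphere. By the Borsuk–Ulam theorem, it vanishes at some $x$. Choose $v\in Y$ with $\|x-v\|_2<\eta$, and $z\in\mathcal Z'$ with $|t_z(v)|=1$. Some $v'$ with $\|x-v'\|_2<\eta$ must have $t_z(v)t_z(v')<0$.

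Now $\|v-v'\|_2<2\eta$, so $d_{\rm lax}([v],[v'])\le\epsilon$ and $\langle v,v'\rangle\ge0$. The latter gives $\|t_z(v)v-t_z(v')v'\|_2\ge1$. The two decoded transitions are therefore at total variation at least $1/n$. Distinct absorbing states are at $d_g$-distance at least $1/n$, so $d_g([v],[v'])\ge\gamma/n^2$. ∎

## 6 Conclusion

**Application and limitation.** The results apply to multi-task learning with heterogeneous actions. One decoder serves all pairs of tasks, and every GBSM bound holds for the decoded family. Conversely, a method that combines a state-dependent action decoder with an ordinary bisimulation metric cannot always recover the lax metric within a constant factor. Our decoder is an existence result: we claim no efficient algorithm, and the absolute constants are large. The negative results concern decoders that see the current state only. The exact exponent for a fixed $k$ remains open.

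**Discussion.** At distance zero, the lax metric describes bisimulation up to relabelling of actions. At positive distances, this description remains valid only in a Hölder sense. Its cost is independent of the numbers of states and tasks. For $\gamma\ge1/2$, the reciprocal of the optimal exponent is linear in the effective horizon and doubly logarithmic in the number of actions.

## Appendix A: Proof of Lemma 3.4

By Jensen's inequality, it suffices to treat $\alpha=\theta:=1/10$. Set
$$\lambda=\ln2k>1,\qquad\beta=1-\frac1{2+\ln\lambda}\in[\tfrac12,1),\qquad B=\frac6{1-\beta}.$$
We write $\langle f,\mu\rangle=\sum_xf(x)\mu(x)$, and $\chi\mu$ for the image of $\mu$ under a map $\chi$.

### A.1 The Potential

Let $\psi(\nu)=\sum_y\nu(y)^{1+1/\lambda}$. On $\Delta(X)$, this function is convex, takes values in $[0,1]$, and has partial derivatives in $[0,2]$.

Suppose that $\nu$ and $\nu'$ are supported in a common set of at most $k$ points. Let $\nu_t=(1-t)\nu+t\nu'$ for $0<t<1$. Summing over the support of $\nu_t$, Cauchy–Schwarz gives
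$$\frac{d^2}{dt^2}\psi(\nu_t)\ge\frac1\lambda\sum_y\frac{(\nu(y)-\nu'(y))^2}{\nu_t(y)^{1-1/\lambda}}\ge\frac{\|\nu-\nu'\|_1^2}{\lambda\sum_y\nu_t(y)^{1-1/\lambda}}\ge\frac{\|\nu-\nu'\|_1^2}{e\lambda}.$$
The last step uses $\sum_y\nu_t(y)^{1-1/\lambda}\le k^{1/\lambda}\le e$. Consequently,
$$\frac{\psi(\nu)+\psi(\nu')}2-\psi\Big(\frac{\nu+\nu'}2\Big)\ge\frac{\mathrm{TV}(\nu,\nu')^2}{2e\lambda}.\tag{4}$$

For $r>0$, define
$$\Psi_r(\mu)=\max_{\chi:X\to X}\Big\{\psi(\chi\mu)-\frac1r\sum_x\mu(x)\rho(x,\chi(x))\Big\}.$$
This function is convex, takes values in $[0,1]$, and equals $1$ at point masses. We claim that
$$|\Psi_r(\mu)-\Psi_r(\mu')|\le W_1\big(\mu,\mu';\min\{2,\rho/r\}\big).\tag{5}$$

Let $\chi$ be optimal for $\mu$, and put $\nu=\chi\mu$ and $v=\nabla\psi(\nu)$. Define $\phi(x)=\max_y\{v(y)-\rho(x,y)/r\}$, with maximizer $\chi'(x)$. The definition of $\phi$ gives
$$\Psi_r(\mu)\le\psi(\nu)-\langle v,\nu\rangle+\langle\phi,\mu\rangle.$$
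Using $\chi'$ for $\mu'$, and bounding $\psi$ below by its tangent at $\nu$, gives
$$\Psi_r(\mu')\ge\psi(\nu)-\langle v,\nu\rangle+\langle\phi,\mu'\rangle.$$
The function $\phi$ takes values in $[0,2]$ and is $(1/r)$-Lipschitz. Subtraction and symmetry prove (5).

From now on, $r$ ranges over $\{2^j:j\in\mathbb Z\}$. Splitting at $r=t$ and using $1-2^{-x}\ge x/2$ on $[0,1]$, we obtain
$$\sum_r r^\beta\min\{2,t/r\}\le\Big(\frac4\beta+\frac2{1-\beta}\Big)t^\beta\le Bt^\beta\qquad(t\ge0).$$
By (5), the series $\Psi=\sum_r r^\beta(\Psi_r-1)$ converges absolutely. It is convex, vanishes at point masses, and is $B$-Lipschitz for $W_1(\cdot,\cdot;\rho^\beta)$. Therefore
$$G(\mu)=\Psi(\mu)+B\sum_x\mu(x)\rho(x,z)^\beta$$
is convex, nonnegative, and $2B$-Lipschitz for the same distance. It vanishes at the point mass at $z$.

Let $\mu_K$ minimize $G$ over $\Delta(K)$. When $z\in K$, choose the point mass at $z$.

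### A.2 Stability at One Scale

Let $\epsilon=H(K,K';\rho)$ and $\mu=\mu_K$. Obtain $\mu'\in\Delta(K)$ from $\mu_{K'}$ by moving each point to a nearest point of $K$. We can likewise move $\mu$ to $K'$. Both moves have length at most $\epsilon$, so minimality of $\mu_{K'}$ gives
$$G(\mu')\le G(\mu_{K'})+2B\epsilon^\beta\le G(\mu)+4B\epsilon^\beta.$$

Put $\bar\mu=(\mu+\mu')/2$ and $\operatorname{gap}(F)=\frac12F(\mu)+\frac12F(\mu')-F(\bar\mu)$. Since $G(\bar\mu)\ge G(\mu)$,
$$\sum_r r^\beta\operatorname{gap}(\Psi_r)=\operatorname{gap}(G)\le2B\epsilon^\beta.$$
Every summand is nonnegative.

Fix $r$ and let $\chi$ attain $\Psi_r(\bar\mu)$. Using the same map for $\mu$ and $\mu'$, and applying (4), yields
$$\mathrm{TV}(\chi\mu,\chi\mu')^2\le2e\lambda\operatorname{gap}(\Psi_r)\le4eB\lambda(\epsilon/r)^\beta.$$
Also $\sum_x\bar\mu(x)\rho(x,\chi(x))\le r$, because $\Psi_r\ge0$ and $\psi\le1$.

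Let $r_0$ be any power of two with $r_0\ge(4eB\lambda)^{1/\beta}\epsilon$. For $r\ge r_0$, the total variation above is at most $(r_0/r)^{1/4}$. Hence every $b$-Lipschitz function $\varphi:X\to[0,a]$ satisfies
$$\langle\varphi,\mu-\mu'\rangle\le a(r_0/r)^{1/4}+2br\qquad(r\ge r_0).\tag{6}$$

### A.3 Summation over Scales

Let $f$ satisfy $|f(x)-f(y)|\le\rho(x,y)^\theta$. For $j\ge0$, put $t_j=32^jr_0$ and
$$f_j(x)=\min_y\{f(y)+t_j^{\theta-1}\rho(x,y)\}.$$
The functions $f_j$ decrease with $j$, and $f_j$ is $t_j^{\theta-1}$-Lipschitz. The inequality $\rho^\theta\le t_j^\theta+t_j^{\theta-1}\rho$ gives $f-t_j^\theta\le f_j\le f$.

Thus $f_j-f_{j+1}$ takes values in $[0,t_{j+1}^\theta]$ and is $2t_j^{\theta-1}$-Lipschitz. Apply (6) with $r=16^jr_0$. Since $32^\theta=\sqrt2$,
$$\langle f_j-f_{j+1},\mu-\mu'\rangle\le(\sqrt2+4)\,2^{-j/2}r_0^\theta.$$
These bounds sum to less than $19r_0^\theta$. Moreover, $\langle f-f_0,\mu-\mu'\rangle\le r_0^\theta$, and $\langle f_j,\mu-\mu'\rangle\to0$ because the Lipschitz constants tend to zero.

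Kantorovich duality gives $W_1(\mu,\mu';\rho^\theta)\le20r_0^\theta$. Therefore
$$W_1(\mu_K,\mu_{K'};\rho^\theta)\le20r_0^\theta+\epsilon^\theta\le21r_0^\theta.$$
Choose the smallest permitted $r_0$, or let $r_0\to0$ if $\epsilon=0$. This proves the lemma with constant $2\cdot21^{10}(4eB\lambda)^{1/\beta}$.

Finally, $B=6(2+\ln\lambda)\le12\lambda$ and $1/\beta=1+1/(1+\ln\lambda)$. Hence $(4eB\lambda)^{1/(1+\ln\lambda)}\le48e$, and the constant is at most $L_k$. ∎

## Appendix B: Proof of Theorem 4.2

### B.1 Construction

Write each edge as $e=(e_0,e_1)$ with $e_b\in U_b$. Fix a surjection from the words $\{1,\dots,k\}^c$ onto the commands $(y,e)\in(O\cup\{\mathsf{keep}\})\times E$. Both MDPs are copies of the following one, in which rewards depend only on the state.

- **Command states** are tuples $(t,j,b,o,w)$, with round $0\le t\le T$, score $0\le j\le t$, bit $b$, outcome $o\in O$, and word $w$ of length at most $c$. The reward is the last letter of $w$ divided by $k$, or zero if $w$ is empty. If $|w|<c$, action $i$ appends the letter $i$. If $|w|=c$ and $w$ encodes $(y,e)$, put
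$$(j^+,b^+)=\begin{cases}(j,b),&y=\mathsf{keep},\\(j+1,\mathbf 1[o\ne y]),&y\in O.\end{cases}$$
For $t<T$, every action then leads to the test state $(t,j^+,e_{b^+})$. For $t=T$, every action leads to the prize state if $b^+=1$ and $j^+\ge\tau$, and to the sink otherwise.
- **Test states** are triples $(t,j,u)$, with $0\le t<T$, $0\le j\le t+1$ and $u\in U_b$ for some $b$. The reward is zero. Action $\xi\in K_u$ draws $o\sim\xi$ and moves to $(t+1,j,b,o,\varnothing)$.
- The **prize state** pays $1/k$ and moves to the **sink**, which is absorbing with reward zero.

Define
$$a_t=\gamma^{(c+2)(T-t)+c+1}/k,\qquad F_x(t,j)=\Pr[j+\mathrm{Bin}(T-t,x)\ge\tau].$$
The function $F_x$ is nondecreasing in $j$. For $t<T$,
$$F_x(t,j)=(1-x)F_x(t+1,j)+xF_x(t+1,j+1).\tag{7}$$

Consider $s=(t,j,b,o,\varnothing)$ in $\mathcal M_1$ and $s'=(t,j,b',o',\varnothing)$ in $\mathcal M_2$. Put $\bar\jmath=j+\mathbf 1[o\ne o']$. We prove by backward induction on $t$ that
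$$d_{\rm lax}(s,s')\le a_tF_p(t,\bar\jmath),\tag{8}$$
$$d_g(s,s')\ge a_tF_q(t,\bar\jmath)\quad\text{if }(b,b')=(0,1).\tag{9}$$

### B.2 The Lax Distance

Match equal letters at command states. Their rewards agree, so $d_{\rm lax}(s,s')$ is at most $\gamma^{c+1}$ times the largest lax distance after a common command.

After that command, the two scores agree. If the new bits also agree, the new states are copies of one state and have lax distance zero. If the bits differ, then either $y=\mathsf{keep}$ or $o\ne o'$. In both cases $j^+\le\bar\jmath$.

For $t=T$, the resulting distance is at most $\mathbf 1[\bar\jmath\ge\tau]/k$, which proves (8). For $t<T$, states with different bits are test states at the ends of an edge. Match their actions by (T1), and couple the outcomes so that they differ with probability at most $p$. By induction and (7), their lax distance is at most $\gamma a_{t+1}F_p(t,\bar\jmath)$. Since $a_t=\gamma^{c+2}a_{t+1}$, this proves (8).

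### B.3 The Decoded Distance

Let $(b,b')=(0,1)$. Choose $y=o$ if $o\ne o'$, and $y=\mathsf{keep}$ otherwise. Any command $(y,e)$ then produces bits $(0,1)$ and score $\bar\jmath$. We first find $e$ for which the resulting states have $d_g$-distance at least
$$v:=\gamma^{-(c+1)}a_tF_q(t,\bar\jmath)\le1/k.$$

For $t=T$, any edge works. For $t<T$, choose a latent action $z$ that plays $\xi_*$ with probability one at $(t,\bar\jmath,u_*)$ in $\mathcal M_1$. Let $\xi_u\in\operatorname{conv}K_u$ be its outcome distribution at $(t,\bar\jmath,u)$, read in $\mathcal M_1$ for $u\in U_0$ and in $\mathcal M_2$ for $u\in U_1$. By (T2), on some edge $e$ the outcomes differ with probability at least $q$ under every coupling. By induction and (7), the test states at its ends have distance at least $\gamma a_{t+1}F_q(t,\bar\jmath)=v$.

Choose a word encoding $(y,e)$. Let $m_i$ be the $d_g$-distance between the states obtained from $s$ and $s'$ by appending its first $i$ letters. Then $m_c\ge\gamma v$.

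For $i<c$, take a latent action that plays the next letter with probability one at the first state. At the second state, it plays either the same letter or a letter whose successor's reward differs by at least $1/k$. Hence
$$m_i\ge\gamma\min\{m_{i+1},1/k\}.$$
It follows that $m_0\ge\gamma^{c+1}v$, which is (9).

### B.4 The Exponent

Taking $t=j=0$, $o=o'$ and $(b,b')=(0,1)$ gives (1).

Now let $p<q'<q$ and $\tau=q'T$. Chernoff's bound gives $d_{\rm lax}(s,s')\le ae^{-T\,\mathrm{KL}(q'\|p)}$. The law of large numbers gives $d_g(s,s')\ge a/2$ for large $T$. If $\alpha$ is admissible with constant $A$, then
$$a/2\le A\big(ae^{-T\,\mathrm{KL}(q'\|p)}\big)^\alpha.$$
Take logarithms, divide by $T$, and let $T\to\infty$. This gives
$$\alpha\big((c+2)h+\mathrm{KL}(q'\|p)\big)\le(c+2)h.$$
Letting $q'\uparrow q$ proves (2). ∎

## Appendix C: Proof of Theorem 4.6

Let $\alpha$ be admissible with constant $A$, and put $\eta=8/D<1/3$. Choose $\sigma\in(0,1/(2J)]$ with $2JA\sigma^\alpha\le\gamma\eta$. This choice does not depend on the number $T$ of layers below.

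### C.1 Construction

We build one MDP with a zero-reward sink and disjoint state sets $\mathcal S_{t,i}$, for $0\le t\le T$ and $1\le i\le J$.

The set $\mathcal S_{0,i}$ has $N$ states, with rewards $(i-1)/J+\sigma n/N$ for $1\le n\le N$. All of them move to the sink.

The set $\mathcal S_{t+1,i}$ has one state for each $\mathbf u\in U^J$ and each tuple of maps $f_j:U\to\mathcal S_{t,j}$, $1\le j\le J$. This state has reward $(i-1)/J$. Its actions are the pairs $(j,\xi)$ with $\xi\in K_{u_j}$. Such an action draws $o\sim\xi$ and moves to $f_j(o)$. We call $j$ its *block*.

There are at most $JD^{\ell-1}\le k$ actions, so we may fix a decoder with $d_g\le A\,d_{\rm lax}^\alpha$. The rewards ensure that states in $\mathcal S_{t,j}$ and $\mathcal S_{t,j'}$ have $d_g$-distance at least $1/(2J)$ when $j\ne j'$.

### C.2 Induction over Layers

We claim that, for all $t$ and $i$, there is $f:U\to\mathcal S_{t,i}$ such that, for all $o\ne o'$,
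$$d_{\rm lax}(f(o),f(o'))\le\epsilon_t:=\sigma\Big(\frac{2\gamma}\ell\Big)^t,\qquad d_g(f(o),f(o'))\ge m_t:=\frac\sigma N\big(\gamma(1-3\eta)\big)^t.\tag{10}$$

For $t=0$, any bijection works. Suppose that $f_j:U\to\mathcal S_{t,j}$ satisfies (10) for each $j$. These maps are injective because $m_t>0$. Fix $i$, and let $s(\mathbf u)\in\mathcal S_{t+1,i}$ be the state with these maps and vector $\mathbf u$. Matching actions within blocks gives
$$d_{\rm lax}\big(s(\mathbf u),s(\mathbf u')\big)\le\gamma\epsilon_t\max_jH(K_{u_j},K_{u'_j};\mathrm{TV})\le\sigma.\tag{11}$$

*One latent action selects each block.* Fix a reference vector $\mathbf u^*$. For each $j$, choose $z_j$ that plays an action of block $j$ with probability one at $s(\mathbf u^*)$. Suppose that it plays other blocks with probability $\omega$ at $s(\mathbf u)$. Then (11) gives
$$\frac{\gamma\omega}{2J}\le d_g\big(s(\mathbf u^*),s(\mathbf u)\big)\le A\sigma^\alpha,$$
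so $\omega\le\eta$. Let $\xi_j(\mathbf u)\in\operatorname{conv}K_{u_j}$ be the outcome distribution under $z_j$ at $s(\mathbf u)$, conditional on block $j$.

*One block suffices to separate two states.* Call $\mathbf u,\mathbf u'$ *separated* if $\mathrm{TV}(\xi_j(\mathbf u),\xi_j(\mathbf u'))\ge1-\eta$ for some $j$. For this $j$, consider any coupling of the transitions under $z_j$. With probability at least $1-2\eta$, both successors lie in $f_j(U)$. They equal the same element of $f_j(U)$ with probability at most
$$\sum_o\min\{\xi_j(\mathbf u)(o),\xi_j(\mathbf u')(o)\}\le\eta.$$
Thus separated vectors satisfy
$$d_g\big(s(\mathbf u),s(\mathbf u')\big)\ge\gamma(1-3\eta)m_t=m_{t+1}.$$

*There are $N$ nearby vectors that are pairwise separated.* Draw $\mathbf v$ uniformly from $U^J$. For each $o\in U$, obtain $\mathbf u^o$ from $\mathbf v$ by one random-walk step in every coordinate, with all steps independent. By reversibility, each pair $(\mathbf u^o,\mathbf u^{o'})$ with $o\ne o'$ has the law in Lemma 4.4 with $n=2$.

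If the pair is not separated, the product in that lemma exceeds $\eta^J$. By Markov's inequality, this has probability at most
$$(4/D)^J\eta^{-J}=2^{-J}\le N^{-2}.$$
A union bound over the $\binom N2$ pairs gives a choice for which all are separated. Their corresponding coordinates are at graph distance at most two. By (3) and (11), their lax distances are at most $2\gamma\epsilon_t/\ell=\epsilon_{t+1}$. Setting $f(o)=s(\mathbf u^o)$ completes the induction.

### C.3 The Exponent

At layer $T$, (10) and the bound $d_g\le A\,d_{\rm lax}^\alpha$ imply
$$\frac\sigma N\big(\gamma(1-24/D)\big)^T\le A\sigma^\alpha(2\gamma/\ell)^{\alpha T}.$$
Taking logarithms, dividing by $T$, and letting $T\to\infty$ gives
$$\alpha\big(h+\ln(\ell/2)\big)\le h-\ln(1-24/D).\qquad∎$$
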